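\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Bounding the Risk of Private Multiparty Learning\\ by Replacing One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private classifier can be learned from $M$ parties by fitting their averaged
votes on $N$ auxiliary samples and adding noise to the result.
Hamm, Cao and Belkin bounded its excess risk by terms of order
$\epsilon^{-2}M^{-2}$ and $N^{-1}$, using a fast-rate theorem from empirical
process theory. Can the same guarantee be proved by elementary means?
We give a short, self-contained proof.
Subtracting a tangent plane makes the loss nonnegative, and replacing a single
sample then bounds the exponential moment of the excess risk.
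The proof needs no symmetrization, contraction, localization or uniform
convergence. It recovers the theorem under the original assumptions, with the
additive constant $32$ lowered to $3$.
\end{abstract}

\section{Introduction}

Suppose that $M$ parties have each trained a classifier on sensitive data, and
wish to publish one classifier that benefits from all of them.
They can let the local classifiers vote on $N$ unlabeled samples, minimize a
$\lambda$-regularized risk weighted by the vote fractions, and perturb the
minimizer. One party has little influence on the fractions, so a small
perturbation is enough for $\epsilon$-differential privacy.
The harder task is to show that the published classifier generalizes.

This method is due to \citet{Hamm:2016}, whose main result (their Theorem~4)
bounds the excess risk by a noise term, a sampling term and a regularization term.
The difficulty lies in the sampling term, which is of order
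$\log(1/\delta)/(\lambda N)$ at confidence $1-\delta$ and depends on neither the
dimension nor the smoothness of the loss. They import it from
\citet{Sridharan:2008}. The proofs of this rate that we know either control the
supremum of an empirical process or use a recent moment inequality for weakly
dependent sums (Sec.~\ref{sec:related}). It is natural to ask whether either
tool is needed.

In this paper, we derive the rate from the sensitivity calculation that already
gives privacy. There are two steps. First, we write the excess risk as the mean
of a {\it nonnegative} loss, whose training average is bounded by the squared
norm of an average of i.i.d.\ vectors. Second, we pass from the training average
to the mean by replacing one sample. This is the classical argument for bounding
the expected risk of a stable algorithm \citep{Bousquet:2002}.
Our observation is that, for a nonnegative loss, the argument still works
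with an exponential weight inside the expectation.

The resulting proof has three merits:
1) its only probabilistic tools are Markov's inequality, the union bound and
Hoeffding's lemma for one bounded variable;
2) it gives the full theorem, with every constant equal or smaller;
3) it does not use the linear form of the classifier.

Sec.~\ref{sec:background} describes the algorithm and its sensitivity.
Sec.~\ref{sec:main} presents the replacement argument and states the theorems.
Sec.~\ref{sec:related} compares the proof with earlier ones, and
Sec.~\ref{sec:conclusion} concludes. The remaining calculations are in
Appendix~\ref{sec:proofs}.

\section{Preliminary}\label{sec:background}

\subsection{Weighted ERM with output perturbation}

We work under the assumptions of \citet{Hamm:2016}.
\begin{itemize}\setlength{\itemsep}{-2pt}
\item Features $x\in\mathbb{R}^d$ satisfy $\|x\|\le 1$ in the Euclidean norm.
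\item The loss $l:\mathbb{R}\to\mathbb{R}$ is convex and differentiable,
$|l'|\le 1$, and $l'$ is $c$-Lipschitz.
\item The local classifiers $h_1,\dots,h_M$ take values in $\{-1,1\}$ and may be
of any type. Each depends on the data of its own party only.
\item The auxiliary samples $S=(x_1,\dots,x_N)$ are i.i.d.\ and independent of the
local classifiers, which we hold fixed in the risk analysis.
\end{itemize}
Let $\alpha(x)=\frac1M\sum_{j} I[h_j(x)=1]$ be the fraction of positive votes.
For $\lambda>0$, the weighted loss and its regularized version are
\[
l^\alpha(w,x)=\alpha(x)\,l(w^Tx)+(1-\alpha(x))\,l(-w^Tx),
\qquad
f(w,x)=l^\alpha(w,x)+\frac{\lambda}{2}\|w\|^2 .
\]
Writing $E_x$ for the mean over a fresh sample, define the risks
\[
R(w)=E_x[l^\alpha(w,x)],\qquad
R^\lambda(w)=E_x[f(w,x)],\qquad
R^\lambda_S(w)=\frac1N\sum_{i=1}^N f(w,x_i).
\]
Let $w^\ast$ minimize $R^\lambda$ and let $w_s$ minimize $R^\lambda_S$.
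The algorithm releases
\begin{equation}\label{eq:algorithm}
w_p=w_s+\eta,\qquad p(\eta)\propto e^{-\|\eta\|/\theta},\qquad
\theta=\frac{2}{\lambda M\epsilon},
\end{equation}
where the noise $\eta$ is drawn independently of the data.

\subsection{Sensitivity}

All gradients are taken in $w$. The weighted loss is convex, and its gradient
\begin{equation}\label{eq:gradient}
\nabla l^\alpha(w,x)=\big[\alpha(x)\,l'(w^Tx)-(1-\alpha(x))\,l'(-w^Tx)\big]\,x
\end{equation}
is $c$-Lipschitz with norm at most $1$. In particular, we may differentiate under
$E_x$. The functions $f(\cdot,x)$, $R^\lambda$ and $R^\lambda_S$ are
$\lambda$-strongly convex with $(c+\lambda)$-Lipschitz gradients.
At either minimizer, $-\lambda w$ is an average of the vectors
\eqref{eq:gradient}. Hence $w^\ast$ and $w_s$ lie in the ball
$B=\{w:\|w\|\le 1/\lambda\}$, and
\begin{equation}\label{eq:lipschitz}
\|\nabla f(w,x)\|\le 2\qquad\text{for all } w\in B.
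\end{equation}
The next fact is standard \citep{Bousquet:2002,Chaudhuri:2011}.
We include its proof in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lemma:sensitivity}
The minimizer $w_s$ moves by at most $\frac{2}{\lambda N}$ when one auxiliary
sample is replaced, and by at most $\frac{2}{\lambda M}$ when all data of one
party are replaced.
\end{lemma}

\section{Bounding the risk of the global classifier}\label{sec:main}

We will compare the excess risk of $w_s$ with $\|g\|^2/(2\lambda)$, where
\[
g=\nabla R^\lambda_S(w^\ast)=\frac1N\sum_{i=1}^N\nabla f(w^\ast,x_i).
\]
The summands are i.i.d., have norm at most $2$, and have mean
$\nabla R^\lambda(w^\ast)=0$. Thus $\|g\|^2/(2\lambda)$ has the desired order
$1/(\lambda N)$.

\subsection{First attempt: smoothness}

Strong convexity gives $\|w_s-w^\ast\|\le\|g\|/\lambda$, and smoothness then gives
\[
R^\lambda(w_s)-R^\lambda(w^\ast)\le
\Big(1+\frac{c}{\lambda}\Big)\frac{\|g\|^2}{2\lambda}.
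\]
This familiar shortcut \citep[cf.][]{Shalev:2009} is too weak for the theorem.
With the values $c=1/4$ and $\lambda=10^{-4}$ used by \citet{Hamm:2016} for
binary logistic regression, the extra factor is $2501$.
We avoid this factor by comparing exponential moments instead of values.

\subsection{Second attempt: replacing one sample}\label{sec:replace}

Subtract from $f$ its tangent plane at $w^\ast$, and rescale:
\[
D(w,x)=\frac{\lambda N}{8}
\Big[f(w,x)-f(w^\ast,x)-\nabla f(w^\ast,x)^T(w-w^\ast)\Big].
\]
This is a Bregman divergence, and $D\ge0$ by convexity.
Since $\nabla R^\lambda(w^\ast)=0$, its mean at $w_s$ is the scaled excess risk
\begin{equation}\label{eq:Z}
Z=E_x[D(w_s,x)]=\frac{\lambda N}{8}\big[R^\lambda(w_s)-R^\lambda(w^\ast)\big].
\end{equation}
Its training average $\hat Z=\frac1N\sum_i D(w_s,x_i)$ is controlled by $g$.
Indeed, put $u=w_s-w^\ast$. Since $w_s$ minimizes the $\lambda$-strongly convex
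function $R^\lambda_S$,
\begin{equation}\label{eq:Zhat}
\hat Z=\frac{\lambda N}{8}\big[R^\lambda_S(w_s)-R^\lambda_S(w^\ast)-g^Tu\big]
\le\frac{\lambda N}{8}\Big[-\frac\lambda2\|u\|^2+\|g\|\|u\|\Big]
\le\frac{N\|g\|^2}{16}.
\end{equation}
The following lemma connects $Z$ to $\hat Z$ and is the main step of the paper.

\begin{lemma}\label{lemma:replace}
Let $Y=\sqrt e\,(\hat Z+1)$. Then $E[e^Z]\le E[e^Y]$.
\end{lemma}

\begin{proof}
Fix $i$, and form $S'$ from $S$ by replacing $x_i$ with an independent copy.
Let $w_{s'}$ and $Z'$ be computed from $S'$.
By \eqref{eq:lipschitz}, the bracket defining $D$ is $4$-Lipschitz on $B$, and
$R^\lambda$ is $2$-Lipschitz on $B$. So all variables below are bounded, and
Lemma~\ref{lemma:sensitivity} gives
\[
0\le D(w_{s'},x_i)\le D(w_s,x_i)+1,\qquad Z'\le Z+\tfrac12 .
\]
Since $Z'$ has the same law as $Z$, and $x_i$ is independent of $S'$,
\[
E[Ze^Z]=E[Z'e^{Z'}]=E\big[D(w_{s'},x_i)\,e^{Z'}\big]
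\le E\big[(D(w_s,x_i)+1)\,e^{Z+1/2}\big].
\]
Averaging over $i$ yields $E[Ze^Z]\le E[Ye^Z]$. Now take expectations in the
tangent inequality $e^Y\ge e^Z+(Y-Z)e^Z$.
\end{proof}

Nonnegativity is what allows us to enlarge the weight $e^{Z'}$ to $e^{Z+1/2}$.
This step is not valid for the usual excess loss $f(w,x)-f(w^\ast,x)$, which can
take both signs.

\subsection{Privacy and performance}

We can now state the two guarantees, numbered as in \citet{Hamm:2016}.
The first has its usual proof and is included for completeness.

\begin{theorem}\label{thm:privacy}
The release \eqref{eq:algorithm} is $\epsilon$-differentially private with
respect to all data of any one party. That is, replacing those data changes the
probability of any set of outputs by a factor of at most $e^\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:performance}
Let $\delta_p,\delta_s\in(0,1)$. With probability at least
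$1-\delta_p-\delta_s$ over the noise and the auxiliary samples, every
$w_0\in\mathbb{R}^d$ satisfies
\begin{equation}\label{eq:main}
R(w_p)\le R(w_0)
+\frac{4d^2(c+\lambda)\log^2(d/\delta_p)}{\lambda^2M^2\epsilon^2}
+\frac{16\,(3+\log(1/\delta_s))}{\lambda N}
+\frac\lambda2\|w_0\|^2 .
\end{equation}
\end{theorem}

The original theorem is \eqref{eq:main} with $32$ in place of $3$.
To finish the proof, Appendix~\ref{sec:proofs} bounds an exponential moment of
$\|g\|^2$, applies Markov's inequality, and adds the noise.

\subsection{Extensions}

The proof of Theorem~\ref{thm:performance} uses only that $l^\alpha(\cdot,x)$ is
convex with a bounded, $c$-Lipschitz gradient, and $c$ enters only through the
noise. Suppose that $l^\alpha(\cdot,x)$ is replaced by any convex differentiable
loss with finite risk and gradient norm at most $L$.
Dividing the loss and $\lambda$ by $L$ leaves the minimizers unchanged, so
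the bound \eqref{eq:sampling} in the appendix becomes
\begin{equation}\label{eq:general}
R^\lambda(w_s)-R^\lambda(w^\ast)\le\frac{8L^2(3+\log(1/\delta_s))}{\lambda N}
\end{equation}
with probability at least $1-\delta_s$.
This covers the weighted multiclass logistic loss, for which \citet{Hamm:2016}
derive the sensitivity but no risk bound. Its gradient is $(q-\alpha)\otimes x$,
where $q$ and $\alpha$ are the vectors of predicted probabilities and vote
fractions, so we can take $L=\sqrt2$.

\section{Related work}\label{sec:related}

The algorithm and its two guarantees belong to \citet{Hamm:2016}, who build on
the sensitivity method \citep{Dwork:2006} and on the analysis of output
perturbation by \citet{Chaudhuri:2011}. Our treatment of sensitivity, privacy and
the tail of $\|\eta\|$ is the same as in those papers. For the sampling term,
\citet{Hamm:2016} invoke Theorem~1 of \citet{Sridharan:2008}, which rests on
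localized Rademacher complexities \citep{Bartlett:2005}. That theorem holds for
all $w$ at once. We need a bound only at $w_s$, because the midpoint inequality
\eqref{eq:midpoint} carries it to $w_p$.

The simplest earlier route to the sampling rate that we know is the textbook
argument for linear predictors \citep[Chapter~4]{Bach:2024}. It uses convexity to
localize to one level set of the risk. It then bounds the empirical process on
that set by symmetrization, the contraction principle and McDiarmid's inequality.
Lemma~\ref{lemma:replace} takes the place of localization, symmetrization and
contraction together. The only concentration left concerns one average of
i.i.d.\ vectors, and we prove it directly.

Stability gives another route. It yields the rate $1/(\lambda N)$ in expectation
\citep{Bousquet:2002,Shalev:2009}, but high-probability versions have required
much more work. Building on \citet{Feldman:2019} and \citet{Bousquet:2020},
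\citet{Klochkov:2021} obtained the rate up to a factor $\log N$. With the same
factor in the stability term, they also compared the risk of a nonnegative loss
with a multiple of its training average, which is the closest statement we know
to Lemma~\ref{lemma:replace}. \citet{Nguyen:2026a} removed the logarithm from the
underlying moment inequality by counting fixed points of random maps on the cube
and transferring the result to product spaces. \citet{Nguyen:2026b} proved a
Hilbert-space version using Hoeffding projections, a weak-type estimate and
interpolation, and deduced the logarithm-free rate for strongly convex Lipschitz
losses. The order of \eqref{eq:general} is therefore known, and our contribution
is the proof. Those papers also bound the two-sided generalization gap of
arbitrary stable algorithms, which Lemma~\ref{lemma:replace} does not do.

Our technique has precedents as well. Resampling one coordinate under an
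exponential weight is the basis of Stein's method for concentration
\citep{Chatterjee:2007}. The inequality $E[Ze^Z]\le E[Ye^Z]$ resembles the one
given by a bounded size-biased coupling \citep{Ghosh:2011}, with a random
variable in place of the mean. \citet{Dwork:2015} used a comparison of empirical
and population moments to prove generalization under differential privacy.
Lemma~\ref{lemma:vector} is a form of the well-known Hoeffding inequality for
vectors \citep[see][]{Pinelis:1994}. We are not aware of an earlier proof that
applies the weighted replacement to the Bregman divergence of the loss.

\section{Conclusion}\label{sec:conclusion}

We proved the risk bound for private multiparty learning in two steps:
1) making the loss nonnegative by subtracting a tangent plane, and
2) replacing one sample under an exponential weight.
Privacy and accuracy thus come from the same sensitivity calculation, applied
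once to a party and once to an auxiliary sample.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:sensitivity}}

\begin{proof}
Let $F$ and $F'$ be the regularized empirical risks before and after the change,
with minimizers $w$ and $w'$. By strong convexity and
$\nabla F(w)=0=\nabla F'(w')$,
\[
\lambda\|w'-w\|\le\|\nabla F(w')-\nabla F(w)\|=\|\nabla F(w')-\nabla F'(w')\|.
\]
The regularizers cancel on the right, leaving a difference of two averages of
$N$ vectors of the form \eqref{eq:gradient}.
Replacing an auxiliary sample changes one vector by at most $2$, so the
difference is at most $2/N$. Replacing a party's data changes each $\alpha(x_i)$
by at most $1/M$, and hence each vector by at most $2/M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}

\begin{proof}
Fix $S$, and let $w$ and $w'$ be the minimizers before and after one party's data
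are replaced. By Lemma~\ref{lemma:sensitivity}, the ratio of the output
densities at any point $v$ is
$e^{(\|v-w'\|-\|v-w\|)/\theta}\le e^{\|w-w'\|/\theta}\le e^\epsilon$.
\end{proof}

\subsection{Lemma~\ref{lemma:vector}}

\begin{lemma}\label{lemma:vector}
Let $\xi_1,\dots,\xi_N$ be independent mean-zero vectors with $\|\xi_i\|\le1$.
For every real $m>N$,
\[
E\exp\Big(\frac{\|\xi_1+\dots+\xi_N\|^2}{2m}\Big)\le\sqrt{\frac{m}{m-N}} .
\]
\end{lemma}

\begin{proof}
If $E[U]=0$ and $|U|\le b$, bounding the exponential by its chord on $[-b,b]$
gives Hoeffding's lemma, $E[e^U]\le\cosh b\le e^{b^2/2}$.
Fix a vector $a$ and a real $k>1$. Expanding the square and taking
$U=a^T\xi_i/k$, we get
\[
E\exp\Big(\frac{\|a+\xi_i\|^2}{2k}\Big)
\le\exp\Big(\frac{\|a\|^2+1}{2k}+\frac{\|a\|^2}{2k^2}\Big)
\le\sqrt{\frac{k}{k-1}}\;\exp\Big(\frac{\|a\|^2}{2(k-1)}\Big),
\]
since $e^{1/k}\le\frac{k}{k-1}$ and $\frac1k+\frac1{k^2}\le\frac1{k-1}$.
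Use this to integrate out $\xi_N,\dots,\xi_1$ in turn, with
$k=m,m-1,\dots,m-N+1$. The square roots telescope to the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:performance}}

\begin{proof}
{\it Sampling.} Apply Lemma~\ref{lemma:replace}, then \eqref{eq:Zhat}, and then
Lemma~\ref{lemma:vector} with $\xi_i=\frac12\nabla f(w^\ast,x_i)$ and
$m=2N/\sqrt e>N$. Since $\sum_i\xi_i=Ng/2$, we obtain
\[
E[e^Z]\le e^{\sqrt e}\,E\exp\Big(\frac{\sqrt e\,N\|g\|^2}{16}\Big)
\le\frac{e^{\sqrt e}}{\sqrt{1-\sqrt e/2}}<13<e^3 .
\]
By Markov's inequality and \eqref{eq:Z}, with probability at least $1-\delta_s$,
\begin{equation}\label{eq:sampling}
R^\lambda(w_s)-R^\lambda(w^\ast)\le\frac{8\,(3+\log(1/\delta_s))}{\lambda N}.
\end{equation}

{\it Noise.} In polar coordinates, $\|\eta\|$ has density proportional to
$r^{d-1}e^{-r/\theta}$. This is the law of a sum of $d$ independent exponential
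variables of mean $\theta$. Each exceeds $\theta\log(d/\delta_p)$ with
probability $\delta_p/d$. Hence, with probability at least $1-\delta_p$,
\begin{equation}\label{eq:noise}
\|\eta\|\le d\,\theta\log(d/\delta_p)=\frac{2d\log(d/\delta_p)}{\lambda M\epsilon}.
\end{equation}

{\it Combining the two.} Since $\nabla R^\lambda$ is $(c+\lambda)$-Lipschitz,
\[
R^\lambda(w_s\pm\eta)\le R^\lambda(w_s)\pm\nabla R^\lambda(w_s)^T\eta
+\frac{c+\lambda}{2}\|\eta\|^2 .
\]
Adding these two inequalities and using
$R^\lambda(w_s-\eta)\ge R^\lambda(w^\ast)$ gives
\begin{equation}\label{eq:midpoint}
R^\lambda(w_p)\le R^\lambda(w^\ast)
+2\big[R^\lambda(w_s)-R^\lambda(w^\ast)\big]+(c+\lambda)\|\eta\|^2 .
\end{equation}
Finally, $R(w_p)\le R^\lambda(w_p)$, and
$R^\lambda(w^\ast)\le R(w_0)+\frac\lambda2\|w_0\|^2$ for every $w_0$.
The bounds \eqref{eq:sampling} and \eqref{eq:noise} hold together with
probability at least $1-\delta_p-\delta_s$. Substituting them into
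\eqref{eq:midpoint} proves \eqref{eq:main}.
\end{proof}

\end{document}
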